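\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Sharp mean field rates for coalition building\\ under external pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider small players whose coalitions merge and split at rates that a principal may reset every $\tau$ units of time. Cecchin and Kolokoltsov obtained the convergence of the principal's value to that of a control problem for the Smoluchowski equation, under scaling conditions which force the limiting initial state to be zero. We remove all these conditions and show that the exact order of the worst case error is $\sqrt{h\log(1/h)}+\tau$, where $h$ is the weight of one coalition. No convexity is assumed. We also prove convergence for rates that grow linearly with the sizes, with the sharp order $\sqrt h+\tau$ under a moment condition. The main tool is a dimension free rounding of controls, built on coupled Metropolis chains.
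\end{abstract}

\section{Introduction}

This paper concerns a Markov decision process in which $N$ small players form and dissolve coalitions, while a major player, the principal, acts on the rates at times $0,\tau,2\tau,\dots$. Each coalition is given a weight $h$, typically of order $1/N$. We ask how far the optimal reward of the principal is from the value of the limiting deterministic problem in continuous time.

The model is due to Kolokoltsov \cite{K}, who compared it with a deterministic problem in discrete time; see also \cite[Chapter 4]{KM}. The closest work to ours is by Cecchin and Kolokoltsov \cite{CK}, who adapted the method of Gast, Gaujal and Le Boudec \cite{GGL} to reach continuous time. Their Theorem 1 states that the values converge, for bounded $\mathcal C^2$ rates and rewards that are Lipschitz in $\ell^2$, provided that
\begin{equation}\label{old}
\tau\sqrt N\to0,\qquad \tau N^2\to0,\qquad hN^2\to0 .
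\end{equation}
The initial state has mass $hN\le hN^2$, so \eqref{old} allows only the limiting initial state $0$. The natural scaling $h\asymp1/N$ is excluded.

For agents with finitely many states, controlled in continuous time, the rate $N^{-1/2}$ is obtained in \cite{C,BH}. For uncontrolled systems, quantitative laws of large numbers are given in \cite{BL} for countably many types, and in \cite{CF,CB} for coagulation. The control of the deterministic coagulation-fragmentation equation is studied in \cite{Sar}.

The time step raises a separate difficulty. Without convexity, good controls may oscillate arbitrarily fast and cannot simply be sampled on the grid. For nonconvex differential inclusions Grammel \cite{G} proved an error of order $\sqrt\tau$. Sandberg \cite{San} reached the order $\tau$ in $\R^d$, with a constant that must in general grow with $d$. In our problem the dimension is infinite.

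\subsection*{Contribution and structure of the paper}

Under the regularity assumptions of \cite{CK}, and without \eqref{old}, we prove that the error is at most of order
\[
\sqrt{h\log(1/h)}+\tau
\]
uniformly over the initial states of bounded mass. A single example shows that both terms are optimal. In particular the finite state rate $N^{-1/2}$ fails here, because the principal can profit from fluctuations at many coalition sizes at once. The logarithm disappears if a moment of order greater than one is bounded. We also treat rates that are only Lipschitz, and unbounded rates such as $C_{ij}=i+j$, $F_{ij}=1$. Each error bound is achieved by a policy that does not observe the state.

We borrow several ideas. The comparison of a policy with the limiting system driven by the same actions comes from \cite{GGL}. Our rounding lemma uses the successive halving of \cite{LSV} and the stationary walks developed for online vector balancing \cite{LSS,A,AT}. In particular the coupling of three walks is due to Aden-Ali \cite{A}, and a version for general Metropolis walks is in \cite{AT}. Dimension free subgaussian bounds for signed partial sums were obtained in \cite{KRR}. We add a bound on the conditional law of each rounded action, which is what removes a logarithm from the term in $\tau$. For unbounded rates we adapt the classical sign function argument of \cite{BC}.

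Section 2 sets up the model. Section 3 states the results, reduces the upper bounds to two propositions and gives the example. Section 4 contains the remaining proofs.

\section{Model and assumptions}

\subsection{The space $S$}

For a real sequence $x=(x_k)_{k\ge1}$ and $p\ge0$ put $m_p(x)=\sum_kk^p|x_k|$, and let $\|x\|=m_0(x)$ be the $\ell^1$ norm. We write $\ip{\sigma}{x}=\sum_k\sigma_kx_k$, and $(e_k)$ is the standard basis. Fix $R>0$ and let
\[
S=\{x:\ x_k\ge0\text{ for all }k,\ m_1(x)\le R\},\qquad S(h)=\{x\in S:\ x_k\in h\mathbb Z\text{ for all }k\}.
\]
The set $S$ is convex, and it is compact in $\ell^1$ because it is closed and has uniformly small tails. The set $S(h)$ is finite. In a state $x\in S(h)$ there are $x_k/h$ coalitions of size $k$, and $N=m_1(x)/h$ players.

\subsection{System of small players and limiting system}

The action $b$ of the principal lies in a compact metric space $E$. We are given rates $C_{ij}\ge0$ ($i,j\ge1$) and $F_{ij}\ge0$ ($1\le j<i$) on $S\times E$. Each transition $\rho$ has a direction $\xi_\rho$ and fluxes $q_\rho$, $q^h_\rho$:
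\[
\begin{array}{llll}
\text{merging:}&\xi_\rho=e_{i+j}-e_i-e_j,&q_\rho=C_{ij}(x,b)x_ix_j,&q^h_\rho=C_{ij}(x,b)x_i(x_j-h\delta_{ij}),\\[3pt]
\text{splitting:}&\xi_\rho=e_j+e_{i-j}-e_i,&q_\rho=F_{ij}(x,b)x_i,&q^h_\rho=q_\rho .
\end{array}
\]
The system of small players is the Markov chain on $S(h)$ that jumps from $x$ to $x+h\xi_\rho$ at rate $q^h_\rho(x,b)/h$. The term $h\delta_{ij}$, which is not written in \cite{CK}, prevents a coalition from merging with itself. The proofs are unchanged for any flux between $q^h_\rho$ and $q_\rho$ that keeps the chain in $S(h)$.

Define
\[
f=\sum_\rho q_\rho\xi_\rho,\qquad f^h=\sum_\rho q^h_\rho\xi_\rho,\qquad a_k=\sum_\rho q_\rho|\xi_{\rho,k}| .
\]
The limiting system is the Smoluchowski equation $\dot x=f(x,b)$. Note that $|f_k|\le a_k$.

\subsection{Controlled systems}

Fix a horizon $T$, a running reward $B(x,b)$ and a final reward $V_0(x)$. Throughout,
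\[
0<h\le\tfrac12,\qquad 0<\tau\le\min(T,\tfrac12),\qquad n=\lfloor T/\tau\rfloor,\qquad t_r=r\tau .
\]
A \emph{policy} is a sequence $\pi$ of maps $\pi_r:S(h)\to E$, $0\le r<n$. The action $b_r=\pi_r(X^h_\pi(t_r))$ is used on $[t_r,t_{r+1})$, and the last one is kept until $T$. Here $X^h_\pi$ is the controlled chain. If it starts from $x$, we set
\[
V^{h,\tau}_\pi(x)=\E\Big[\tau\sum_{r<n}B(X^h_\pi(t_r),b_r)+V_0(X^h_\pi(t_n))\Big],\qquad V^{h,\tau}=\sup_\pi V^{h,\tau}_\pi .
\]
An \emph{action function} is a piecewise Lipschitz map $\alpha:[0,T]\to E$. Let $X(t,x_0,\alpha)$ be the solution in $S$, coordinate by coordinate, of
\begin{equation}\label{ode}
X(t)=x_0+\int_0^tf(X(s),\alpha(s))\,ds .
\end{equation}
The values of the limiting problem are
\[
v_\alpha(x_0)=\int_0^TB(X(t,x_0,\alpha),\alpha(t))\,dt+V_0(X(T,x_0,\alpha)),\qquad v=\sup_\alpha v_\alpha .
\]

\subsection{Assumptions in the model}

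We always suppose that $C_{ij}$, $F_{ij}$ and $B$ are continuous in $b$, and that $|B|,|V_0|\le A$ for a constant $A$. We use three sets of conditions. All bounds in them are uniform in $x,y\in S$, $b\in E$ and the indices.

\begin{itemize}
\item \textbf{(A1)} \emph{Bounded Lipschitz data.} We have $C_{ij}\le A$ and $\sum_jF_{ij}\le A$, and each of
\begin{equation}\label{four}
\begin{gathered}
|C_{ij}(x,b)-C_{ij}(y,b)|,\qquad\textstyle\sum_j|F_{ij}(x,b)-F_{ij}(y,b)|,\\
|B(x,b)-B(y,b)|,\qquad|V_0(x)-V_0(y)|
\end{gathered}
\end{equation}
is at most $A\|x-y\|$.

\item \textbf{(A2)} \emph{Smooth rates.} Condition (A1) holds, and the rates are $\mathcal C^2$ in $x\in S\subset\ell^1$, with
\[
|\partial_kC_{ij}|,\quad|\partial_k\partial_lC_{ij}|,\quad\textstyle\sum_j|\partial_kF_{ij}|,\quad\sum_j|\partial_k\partial_lF_{ij}|\ \le\ A .
\]
Moreover the last two quantities in \eqref{four} are at most $A\|Q(x-y)\|_{\mathcal H}$, where $Q$ is a linear map of norm at most $1$ from $\ell^1$ to a separable Hilbert space $\mathcal H$.

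\item \textbf{(A3)} \emph{Linear growth.} We have $C_{ij}\le A(i+j)$ and $\sum_jF_{ij}\le Ai$. The quantities in \eqref{four} are at most $m_1(x-y)$ times $A(i+j)$, $Ai$, $A$ and $A$ respectively.
\end{itemize}

Thus (A2) implies (A1), which implies (A3). Hypotheses (H1)--(H3) of \cite{CK}, with the uniform bounds on the rates and their derivatives used there, give (A2) with $Q$ the inclusion of $\ell^1$ in $\ell^2$. The choice $Qx=\sum_kx_k$ covers rewards that depend on the number of coalitions.

We do not measure trajectories in $\ell^2$, since $f$ need not be Lipschitz for that norm. For instance, $C_{ij}=1$ and $F_{ij}=0$ give $f_1(x)=-2x_1\sum_kx_k$.

The letter $K$ denotes constants that depend only on $A,R,T$, on the exponent $p$ when there is one, and on the moment bounds assumed in the statement at hand.

\subsection{Stability of $S$}

Let $x,y\in S$ and $p\ge0$. Under (A1),
\begin{equation}\label{b1}
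m_p(a(x,b))\le Km_p(x),\qquad\|f(x,b)-f(y,b)\|\le K\|x-y\| .
\end{equation}
Under (A3),
\begin{gather}
m_p(a(x,b))\le Km_{p+1}(x),\qquad m_p(f^h(x,b)-f(x,b))\le Kh\,m_{p+1}(x),\label{b2}\\
m_p(f(x,b)-f(y,b))\le K\big(1+m_{p+1}(x)+m_{p+1}(y)\big)\,m_{p+1}(x-y).\label{b3}
\end{gather}
These follow by summing over $\rho$. Indeed $m_p(\xi_\rho)$ is at most $3(i+j)^p$ for a merger and $3i^p$ for a splitting, $(i+j)^p\le2^p(i^p+j^p)$, and $|x_ix_j-y_iy_j|\le|x_i-y_i|x_j+y_i|x_j-y_j|$.

Under (A2) the product rule gives $\sum_\rho|Dq_\rho\,u|\le K\|u\|$ and $\sum_\rho|D^2q_\rho[u,u]|\le K\|u\|^2$ on $S\times E$. Put $Df\,u=\sum_\rho(Dq_\rho\,u)\xi_\rho$. Taylor's formula on the segment $[y,x]$ yields
\begin{equation}\label{taylor}
\|Df(y,b)\|_{\ell^1\to\ell^1}\le K,\qquad\|f(x,b)-f(y,b)-Df(y,b)(x-y)\|\le K\|x-y\|^2 .
\end{equation}

\begin{lemma}\label{wp}
Let $x_0\in S$. Assume either (A1), or (A3) and $m_2(x_0)<\infty$. Then \eqref{ode} has a unique solution, where in the second case solutions are required to have bounded $m_2$. The solution conserves $m_1$. For $p\ge1$, $t\le T$ and $x\in S(h)$,
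\[
m_p(X(t,x_0,\alpha))\le Km_p(x_0),\qquad\E\,m_p(X^h_\pi(t))\le Km_p(x).
\]
\end{lemma}

\begin{proof}
Splitting does not increase $m_p$. For $j\le i$ the mean value theorem gives
\[
(i+j)\big[(i+j)^p-i^p-j^p\big]\le p\,2^p\,i^pj .
\]
So mergers increase $m_p$ at rate at most $Km_1m_p\le Km_p$. Dynkin's formula and Gronwall's lemma give the bound for the chain.

For the equation, first suppress all transitions that involve a size greater than $d$. We obtain a Lipschitz equation in $d$ variables that preserves positivity and mass. Its solution is global and satisfies the moment bounds, uniformly in $d$.

In the first case these solutions are uniformly Lipschitz in time, with values in the $\ell^1$-compact set $S$. In the second case the same is true for the norm $m_1$ and the compact set $S\cap\{m_2\le Km_2(x_0)\}$. In both cases $m_1(a)$ is bounded on the set in question, and the suppressed fluxes add up to at most $m_1(a)/d$. By the Arzel\`a--Ascoli theorem and \eqref{b1} or \eqref{b3}, a subsequence converges to a solution of \eqref{ode}. The moment bounds follow from Fatou's lemma.

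Since $m_1(a)$ is bounded, Fubini's theorem gives $\sum_kkf_k=0$ and the conservation of $m_1$. Uniqueness follows from \eqref{b1} in the first case. In the second it follows from Lemma \ref{stab} below, applied with $Y$ the solution just constructed and $P=0$.
\end{proof}

\section{Mean field convergence}

\subsection{The auxiliary system}

A sequence $\bb=(b_0,\dots,b_{n-1})\in E^n$ can be read as a policy that ignores the state, which we call \emph{static}. It can also be read as a piecewise constant action function. Our auxiliary problem is deterministic, but keeps the time grid:
\[
v^\tau_\bb(x_0)=\tau\sum_{r<n}B(X(t_r,x_0,\bb),b_r)+V_0(X(t_n,x_0,\bb)),\qquad v^\tau=\sup_{\bb\in E^n}v^\tau_\bb .
\]

\subsection{Main results}

\begin{theorem}\label{main}
Let $x\in S(h)$ and $x_0\in S$.
\begin{itemize}
\item[(a)] Under (A2),
\[
|V^{h,\tau}(x)-v(x_0)|\le K\Big(\|x-x_0\|+\sqrt{h\log(1/h)}+\tau\Big).
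\]
\item[(b)] Under (A1),
\[
|V^{h,\tau}(x)-v(x_0)|\le K\Big(\|x-x_0\|+\sqrt{h\log(1/h)}+\tau\log(1/\tau)\Big).
\]
\item[(c)] Under (A1), if $m_p(x),m_p(x_0)\le R_p$ for some $p>1$,
\[
|V^{h,\tau}(x)-v(x_0)|\le K\Big(\|x-x_0\|+\sqrt h+\tau\Big).
\]
\end{itemize}
\end{theorem}

These bounds are deterministic. Hence, if $x(h)\to x_0$ almost surely or in probability, the values converge in the same sense, however $h$ and $\tau$ tend to zero. This contains \cite[Theorem 1]{CK}.

The second result shows that (a) and (c) cannot be improved.

\begin{theorem}\label{sharp}
There are a model satisfying (A2) with $Q$ the inclusion in $\ell^2$, with $R=T=1$, rates affine in $x$ and linear rewards, and constants $c,h_0>0$, such that the following holds. For every $h\le h_0$ there is $x\in S(h)$ such that, for all $\tau=1/n$ with $n\ge2$,
\begin{align}
V^{h,\tau}(x)-v(x)&\ge c\big(\sqrt{h\log(1/h)}+\tau\big),\label{low1}\\
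V^{h,\tau}(x)-\sup_{\bb\in E^n}V^{h,\tau}_\bb(x)&\ge c\sqrt{h\log(1/h)} .\label{low2}
\end{align}
There is also $x'\in S(h)$, supported on the sizes $2,4,6$, with $V^{h,\tau}(x')-v(x')\ge c(\sqrt h+\tau)$.
\end{theorem}

The third result concerns unbounded rates. Its first part requires no moment of the finite systems beyond their mass.

\begin{theorem}\label{unb}
Assume (A3) and let $x_0\in S$.
\begin{itemize}
\item[(a)] If $m_2(x_0)<\infty$, $x(h)\in S(h)$ and $m_1(x(h)-x_0)\to0$, then $V^{h,\tau}(x(h))\to v(x_0)$ as $(h,\tau)\to(0,0)$.
\item[(b)] If $x\in S(h)$ and $m_p(x),m_p(x_0)\le R_p$ for some $p>6$, then
\[
|V^{h,\tau}(x)-v(x_0)|\le K\Big(m_1(x-x_0)+\sqrt h+\tau\Big).
\]
\end{itemize}
\end{theorem}

The order in Theorem \ref{unb}(b) is optimal by Theorem \ref{sharp}. We do not claim that the exponent $6$ is optimal, and we do not know whether the factor $\log(1/\tau)$ is needed in Theorem \ref{main}(b).

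\subsubsection*{Auxiliary results}

Each of the four estimates in Theorems \ref{main} and \ref{unb}(b) has three terms in its bracket. We write $\eps$ for the sum of the first two and $\eps'$ for the third. The next two propositions hold under the hypotheses of any one of the four estimates, with the corresponding $\eps$ and $\eps'$.

\begin{proposition}\label{noise}
For every policy $\pi$, if $\bb$ is the random sequence of actions that it takes, then
\[
|V^{h,\tau}_\pi(x)-\E\,v^\tau_\bb(x_0)|\le K\eps .
\]
\end{proposition}

\begin{proposition}\label{step}
For every action function $\alpha$ there is a random sequence $\bb\in E^n$, with finitely many possible values and entries in the range of $\alpha$, such that
\[
\E\,|v^\tau_\bb(x_0)-v_\alpha(x_0)|\le K\eps' .
\]
The constant does not depend on $\alpha$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{main} and \ref{unb}(b)]
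Proposition \ref{noise} gives $V^{h,\tau}(x)\le v^\tau(x_0)+K\eps$. Applied to static policies, it gives $v^\tau(x_0)\le V^{h,\tau}(x)+K\eps$. Proposition \ref{step} gives $v(x_0)\le v^\tau(x_0)+K\eps'$.

Finally, by \eqref{b1}, \eqref{b2} and Lemma \ref{wp}, limiting trajectories are $K$-Lipschitz in time, in the norm for which the rewards are Lipschitz. Hence $|v^\tau_\bb(x_0)-v_\bb(x_0)|\le K\tau$, and $v^\tau(x_0)\le v(x_0)+K\tau$.
\end{proof}

\subsection{Constructing a nearly optimal policy}

\begin{corollary}
In each of the four cases, for every action function $\alpha$ there is a static policy $\bb$, independent of $h$ and $x$, such that
\[
V^{h,\tau}(x)-V^{h,\tau}_\bb(x)\le v(x_0)-v_\alpha(x_0)+K(\eps+\eps').
\]
\end{corollary}

\begin{proof}
In Proposition \ref{step} choose a realization with $v^\tau_\bb(x_0)\ge v_\alpha(x_0)-K\eps'$. Then apply Proposition \ref{noise} to $\bb$, and use $V^{h,\tau}(x)\le v(x_0)+K(\eps+\eps')$.
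\end{proof}

The policy used in \cite{GGL,CK} is $b_r=\alpha(t_r)$, and its error bound depends on the Lipschitz constant and the number of jumps of $\alpha$. The bound above depends on neither. It can therefore be used along a maximizing sequence when no optimal action function exists.

\subsection{Example}

Here we prove Theorem \ref{sharp}. Let $E=[-1,1]^{\mathbb N}$, with points $b=(b^k)_{k\ge1}$. It is compact for the metric $\sup_k|b^k-\tilde b^k|/k$. Put $D_k(x)=x_{4k}-x_{4k+2}$ and
\[
F_{21}(x,b)=1+\sum_kb^kD_k(x),\qquad F_{i1}=F_{i,i-1}=\tfrac12\quad\text{for even }i\ge4 .
\]
All other rates are zero. The rewards are $B(x,b)=x_4$ and $V_0(x)=-x_2$. On $S$ we have $\sum_kk|D_k(x)|\le1/4$. So $F_{21}\ge3/4$, the rates are Lipschitz in $b$, and (A2) holds.

Let $d=\lfloor h^{-1/4}\rfloor$ and $H=\sum_{k\le d}1/k$, and set
\[
\nu_1=\Big\lfloor\frac1{40h}\Big\rfloor,\qquad\nu_k=\Big\lfloor\frac1{40hHk^2}\Big\rfloor\quad(2\le k\le d).
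\]
The initial state has $x_2=h\nu_1$, $x_{4k}=x_{4k+2}=h\nu_k$ for $k\le d$, and no other coalitions. Its mass is at most $12/40+10/40<1$. For small $h$ all $\nu_k$ are at least $1$. Hence $x_2=x_4\ge1/80$ and
\[
\Sigma:=h\sum_{k\le d}\sqrt{\nu_k}\asymp\sqrt{hH}\asymp\sqrt{h\log(1/h)} .
\]
All fragments have odd size, and coalitions of odd size never change. In the limiting system $D_k$ therefore stays equal to zero under every action function, so
\[
v(x)=x_4(1-e^{-1})-x_2e^{-1}.
\]

In the finite system, the coalitions of even size at least $4$ have independent exponential lifetimes of mean $1$. Consider a policy $\pi$ that looks only at these coalitions. Write $D_k(t)=D_k(X^h_\pi(t))$ and
\[
\Theta=\sum_{r<n}\int_{t_r}^{t_{r+1}}\sum_kb^k_rD_k(t)\,dt,\qquad|\Theta|\le\tfrac14 .
\]
Given the lifetimes, a coalition of size $2$ survives until time $1$ with probability $e^{-1-\Theta}$. Also $\tau\sum_{r<n}e^{-t_r}=(1-e^{-1})\tau/(1-e^{-\tau})$. Therefore
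\begin{equation}\label{exact}
V^{h,\tau}_\pi(x)-v(x)=x_4(1-e^{-1})\Big(\frac\tau{1-e^{-\tau}}-1\Big)+x_2e^{-1}\,\E\big[1-e^{-\Theta}\big].
\end{equation}
The first term is at least $x_4(1-e^{-1})\tau/2$.

Now choose the feedback $b^k_r=\operatorname{sgn}D_k(t_r)$. The variable $D_k(t)/h$ is a sum of $\nu_k$ independent symmetric variables with values in $\{-1,0,1\}$ and variance $2e^{-t}(1-e^{-t})$. Its fourth moment is at most $3\nu_k^2$. H\"older's inequality $\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}$ gives $\E|D_k(t)|\ge c_1h\sqrt{\nu_k}$ for $t\in[1/2,1]$, with an absolute constant $c_1>0$.

For $t\ge t_r$, the conditional mean of $D_k(t)$ given the past at time $t_r$ is $e^{-(t-t_r)}D_k(t_r)$. So every step contributes a nonnegative amount to $\E\Theta$. The steps with $t_r\ge1/2$ have total length at least $1/3$. Thus $\E\Theta\ge c_1\Sigma/(3e)$, while $\E\Theta^2\le\Sigma^2$ by Minkowski's inequality.

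Since $1-e^{-\Theta}\ge\Theta-\Theta^2$, the second term in \eqref{exact} is at least $c_2\Sigma$ for small $h$, with $c_2>0$. This proves \eqref{low1}. For a static policy $\E\Theta=0$, so the second term is nonpositive by Jensen's inequality, and the first term is unchanged. This proves \eqref{low2}. Taking $d=1$ instead gives $\Sigma\asymp\sqrt h$ and the state $x'$. \qed

\medskip
The order $\tau$ is not merely an effect of the Riemann sum in the running reward. Take $R=T=1$, $E=\{0,1\}$, $F_{21}=b$ as the only nonzero rate, $B=0$ and $V_0(x)=-|x_2-\frac12e^{-1/2}|$. For $x_0=\frac12e_2$ and $\tau=1/n$ with $n$ odd, one has $v(x_0)=0$ and $v^\tau(x_0)\le-\tau/(4e)$.

\section{Proofs of convergence}

\subsection{Bounds for the fluctuations}

Fix a policy $\pi$, with sequence of actions $\bb$, and write $X^h=X^h_\pi$. By Dynkin's formula,
\begin{equation}\label{dec}
\begin{aligned}
X^h(t)&=x+\int_0^tf(X^h(s),\bb(s))\,ds+P(t),\\
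P(t)&=M(t)+\int_0^t(f^h-f)(X^h(s),\bb(s))\,ds,
\end{aligned}
\end{equation}
where each $M_k$ is a martingale with predictable quadratic variation $h\int_0^t\sum_\rho q^h_\rho\xi_{\rho,k}^2\,ds$. Since $|\xi_{\rho,k}|\le2$, Doob's inequality gives
\begin{equation}\label{doob}
\E\sup_{t\le T}|M_k(t)|\le\sqrt{8h\bar a_k},\qquad\bar a_k:=\E\int_0^Ta_k(X^h(s),\bb(s))\,ds .
\end{equation}

\begin{proof}[Proof of Proposition \ref{noise} in the cases of Theorem \ref{main}]
Put $p=1$ in cases (a) and (b). By \eqref{b1} and Lemma \ref{wp}, $m_p(\bar a)\le K$. No coalition of size greater than $R/h$ can be formed, so $M_k=0$ for $k>R/h$. By \eqref{b2}, \eqref{doob} and the Cauchy--Schwarz inequality,
\[
\E\sup_{t\le T}\|P(t)\|\le Kh+\sqrt{8h\,m_p(\bar a)}\,\Big(\sum_{k\le R/h}k^{-p}\Big)^{1/2}.
\]
This is at most $K\sqrt{h\log(1/h)}$ if $p=1$, and at most $K\sqrt h$ if $p>1$. Gronwall's lemma and \eqref{b1}, applied to each realization, give
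\[
\sup_{t\le T}\|X^h(t)-X(t,x_0,\bb)\|\le K\Big(\|x-x_0\|+\sup_{t\le T}\|P(t)\|\Big).
\]
The claim follows because the rewards are Lipschitz.
\end{proof}

\subsection{A rounding lemma}

We have to select one vector from each of $n$ lists, so that the partial sums of the selected vectors follow the partial sums of the averages.

\begin{lemma}\label{round}
There is an absolute constant $\kappa$ with the following property. Let $w_{r,j}\in\ell^1$ satisfy $\|w_{r,j}\|\le1$, for $0\le r<n$ and $1\le j\le2^m$. Then there are random indices $J_0,\dots,J_{n-1}$ such that, with
\[
W_r=\sum_{s<r}\Big(w_{s,J_s}-2^{-m}\sum_jw_{s,j}\Big),
\]
\begin{itemize}
\item[(i)] $\big(\E\ip{\sigma}{W_r}^4\big)^{1/4}\le\kappa\|\sigma\|_{\ell^2}$ for all $r\le n$ and $\sigma\in\ell^2$;
\item[(ii)] $\PP(J_r=j\mid J_0,\dots,J_{r-1})\le\kappa2^{-m}$ for all $r<n$ and all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
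Suppose first that the vectors lie in $\R^d$.

\emph{Step 1: one walk.} Let $\mu_\lambda$ be the probability measure on $\R^d$ with density $\varphi(g)$ proportional to $e^{-\lambda\|g\|}$. Its coordinates are independent and symmetric, with second moment $2\lambda^{-2}$ and fourth moment $24\lambda^{-4}$. Expanding the fourth power, we get for $G$ of law $\mu_\lambda$
\begin{equation}\label{lap}
\E\ip{\sigma}{G}^4\le24\lambda^{-4}\|\sigma\|_{\ell^2}^4\le\big(3\|\sigma\|_{\ell^2}/\lambda\big)^4 .
\end{equation}
Given $u$ with $\|u\|\le2$, move from $g$ to $g+\delta u$, where $\delta\in\{-1,0,1\}$ and
\begin{equation}\label{met}
\PP(\delta=\pm1)=\frac13\min\Big\{1,\frac{\varphi(g\pm u)}{\varphi(g)}\Big\}\in\Big[\frac13-\lambda,\frac13\Big].
\end{equation}
The flows from $g$ to $g+u$ and from $g+u$ to $g$ both equal $\frac13\min\{\varphi(g),\varphi(g+u)\}$. So this move preserves $\mu_\lambda$.

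\emph{Step 2: coupling three walks.} Let $\mathcal D$ be the set of the twelve points $(\delta_1,\delta_2,\delta_3)\in\{-1,0,1\}^3$ whose sum is $\pm1$. Six of them have each sum. Under the uniform law on $\mathcal D$, each $\delta_i$ is uniform on $\{-1,0,1\}$.

The seven functions $1,\delta_i,\delta_i^2$ are linearly independent on $\mathcal D$. Indeed, suppose that $c_0+\sum_ic_i\delta_i^2+\sum_ic_i'\delta_i$ vanishes on $\mathcal D$. The points $\pm e_i$ give $c_i'=0$ and $c_i=-c_0$, and then $(1,1,-1)$ gives $c_0=0$. Hence the map sending a signed measure on $\mathcal D$ to its seven integrals is onto $\R^7$. Fix a linear right inverse.

Take three laws of the form \eqref{met}. Each is determined by its first two moments, and these are within $2\lambda$ of the moments of the uniform law. Correct the uniform law on $\mathcal D$ by means of the right inverse. We obtain a signed measure of mass $1$ that has the three laws as marginals, and whose weights lie in
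\[
\Big[\frac{1-\lambda/\lambda_0}{12},\frac{1+\lambda/\lambda_0}{12}\Big]
\]
for an absolute constant $\lambda_0>0$. For $\lambda\le\lambda_0$ it is a probability measure. So three walks, at arbitrary positions, can each make the move \eqref{met} in such a way that $\chi=\delta_1+\delta_2+\delta_3\in\{-1,1\}$ and
\begin{equation}\label{bias}
\PP(\chi=1),\ \PP(\chi=-1)\le\tfrac12(1+\lambda/\lambda_0).
\end{equation}

\emph{Step 3: selection by halving.} For each level $l=1,\dots,m$ let $\lambda_l=\lambda_02^{-l/2}$, and start three walks $G^{l,1},G^{l,2},G^{l,3}$ with law $\mu_{\lambda_l}$. All starting points are independent.

Treat the lists $r=0,1,\dots,n-1$ in order, never resetting the walks. List $r$ passes through the levels $l=m,m-1,\dots,1$. It enters level $l$ with $2^l$ surviving indices, which we pair in increasing order. For each pair $(j,j')$ in turn, the three walks of level $l$ make the coupled move with $u=w_{r,j}-w_{r,j'}$, using a fresh independent uniform variable. We keep $j$ if $\chi=1$ and $j'$ if $\chi=-1$. The last survivor is $J_r$.

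The vectors $u$ presented to level $l$ are functions of the starting points and uniform variables of the levels above $l$. Conditionally on these, they form a deterministic sequence. By Step 1, each $G^{l,i}$ therefore has law $\mu_{\lambda_l}$ after every move.

Twice the vector kept from a pair equals $w_{r,j}+w_{r,j'}+\chi u$. So level $l$ changes the average of the surviving vectors by $2^{-l}\sum_{\text{pairs}}\chi u$. Moreover $\chi u$ is the increment of $G^{l,1}+G^{l,2}+G^{l,3}$. If $G^{l,i}_r$ is the position after $r$ lists, it follows that
\[
W_r=\sum_{l=1}^m2^{-l}\sum_{i=1}^3\big(G^{l,i}_r-G^{l,i}_0\big).
\]
By \eqref{lap} and Minkowski's inequality, (i) holds with the constant $18\lambda_0^{-1}\sum_{l\ge1}2^{-l/2}$.

By \eqref{bias}, an index that has reached level $l$ survives it with conditional probability at most $\frac12(1+2^{-l/2})$, whatever happened before. So (ii) holds with the constant $\prod_{l\ge1}(1+2^{-l/2})<\infty$.

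\emph{Step 4: infinite dimension.} Apply the above to the first $d$ coordinates. The laws of $(J_0,\dots,J_{n-1})$ live on a fixed finite set, so they converge along a subsequence as $d\to\infty$. Property (ii) is a family of linear inequalities for this law, and passes to the limit. So does (i) for finitely supported $\sigma$, and the general case follows by density.
\end{proof}

\subsection{Discretization of an action function}\label{disc}

We construct the sequence $\bb$ of Proposition \ref{step} in all four cases. Let $Y(t)=X(t,x_0,\alpha)$ and $Y_r=Y(t_r)$. Put $\gamma=1$ in Theorem \ref{main}(a) and (b), $\gamma=p$ in Theorem \ref{main}(c), and $\gamma=4$ in Theorem \ref{unb}(b). By \eqref{b1}, \eqref{b2} and Lemma \ref{wp}, there is a constant $K_0\le K$ such that
\begin{equation}\label{k0}
|B(Y(t),b)|+m_\gamma(f(Y(t),b))\le K_0\qquad(t\le T,\ b\in E).
\end{equation}
For $1\le j\le2^m$ let $\alpha_{r,j}=\alpha(t_r+(j-1)2^{-m}\tau)$, and set
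\[
\bar f_r=2^{-m}\sum_jf(Y_r,\alpha_{r,j}),\qquad\bar B_r=2^{-m}\sum_jB(Y_r,\alpha_{r,j}).
\]
By dominated convergence, $b\mapsto f(Y_r,b)$ is continuous for the norm $m_\gamma$. Hence these Riemann sums converge as $m\to\infty$. We fix $m$ so large that, for all $r<n$,
\begin{equation}\label{riem}
m_\gamma\Big(\tau\bar f_r-\int_{t_r}^{t_{r+1}}f(Y_r,\alpha(t))\,dt\Big)+\Big|\tau\bar B_r-\int_{t_r}^{t_{r+1}}B(Y_r,\alpha(t))\,dt\Big|\le\tau^2 .
\end{equation}
The number $m$ depends on $\alpha$, but the constant of Lemma \ref{round} does not depend on $m$. Apply that lemma to
\[
w_{r,j}=K_0^{-1}\Big(B(Y_r,\alpha_{r,j}),\ \big(k^\gamma f_k(Y_r,\alpha_{r,j})\big)_{k\ge1}\Big),
\]
and set $b_r=\alpha_{r,J_r}$. Define
\[
\Delta_r=\tau\sum_{s<r}\big(f(Y_s,b_s)-\bar f_s\big),\qquad\beta=\tau\sum_{s<n}\big(B(Y_s,b_s)-\bar B_s\big).
\]
Property (i) gives $\E|\beta|\le K\tau$ and, for $\sigma\in\ell^\infty$,
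\begin{equation}\label{delta}
\big(\E\ip{\sigma}{\Delta_r}^4\big)^{1/4}\le K\tau\Big(\sum_kk^{-2\gamma}\sigma_k^2\Big)^{1/2}.
\end{equation}

Let $Z(t)=X(t,x_0,\bb)$, $Z_r=Z(t_r)$ and $\zeta_r=Z_r-Y_r$. Below, $O(\tau)$ denotes a number, or a vector of $\ell^1$, whose norm is at most $K\tau$ for every realization. By \eqref{k0}, $Y$ is Lipschitz in time for the norm $m_\gamma$. Together with \eqref{riem}, this gives
\begin{equation}\label{rew}
v^\tau_\bb(x_0)-v_\alpha(x_0)=\tau\sum_{r<n}\big(B(Z_r,b_r)-B(Y_r,b_r)\big)+V_0(Z_n)-V_0(Y_n)+\beta+O(\tau).
\end{equation}
It remains to bound $\zeta_r$ in a seminorm for which the rewards are Lipschitz.

\begin{proof}[Proof of Proposition \ref{step} in the cases of Theorem \ref{main}]
By \eqref{b1} and \eqref{riem},
\[
Z_r=x_0+\tau\sum_{s<r}f(Z_s,b_s)+O(\tau),\qquad Y_r=x_0+\tau\sum_{s<r}\bar f_s+O(\tau).
\]
Therefore
\begin{equation}\label{zeta}
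\zeta_r=\Delta_r+\tau\sum_{s<r}\big(f(Z_s,b_s)-f(Y_s,b_s)\big)+O(\tau).
\end{equation}
By \eqref{k0}, $m_1(\Delta_r)\le2K_0T$. So the coordinates $k>1/\tau$ contribute at most $K\tau$ to $\|\Delta_r\|$. For the other coordinates use \eqref{delta} with $\sigma=e_k$. Minkowski's inequality, \eqref{b1} and the discrete Gronwall lemma then give
\begin{equation}\label{strong}
\max_{r\le n}\big(\E\|\zeta_r\|^4\big)^{1/4}\le K\tau+K\max_{r\le n}\big(\E\|\Delta_r\|^4\big)^{1/4}\le K\tau\sum_{k\le1/\tau}k^{-\gamma}.
\end{equation}
With \eqref{rew}, this settles cases (b) and (c).

In case (a) we must remove the logarithm from \eqref{strong}. For a bounded random vector $\zeta\in\ell^1$ we use the weaker norm
\[
[\zeta]=\sup\Big\{\big(\E\ip{\sigma}{\zeta}^2\big)^{1/2}:\ \sigma\text{ deterministic},\ \|\sigma\|_{\ell^\infty}\le1\Big\}\le\big(\E\|\zeta\|^2\big)^{1/2}.
\]
Since $\sum_kk^{-2}<\infty$, \eqref{delta} gives $[\Delta_r]\le K\tau$.

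Deterministic bounded operators on $\ell^1$ are bounded for this norm. The operator $Df(Y_s,b_s)$, however, is random and correlated with $\zeta_s$, and here we need property (ii). The vector $\zeta_s$ is a function of $J_0,\dots,J_{s-1}$. So for $\|\sigma\|_{\ell^\infty}\le1$, by (ii) and \eqref{taylor},
\[
\E\ip{\sigma}{Df(Y_s,b_s)\zeta_s}^2\le\kappa2^{-m}\sum_j\E\ip{Df(Y_s,\alpha_{s,j})^*\sigma}{\zeta_s}^2\le K[\zeta_s]^2 .
\]
By \eqref{taylor} and \eqref{strong}, the Taylor remainder satisfies
\[
\big[f(Z_s,b_s)-f(Y_s,b_s)-Df(Y_s,b_s)\zeta_s\big]\le K\big(\E\|\zeta_s\|^4\big)^{1/2}\le K\tau^2\log^2(1/\tau)\le K\tau .
\]
Thus \eqref{zeta} gives $[\zeta_r]\le K\tau+K\tau\sum_{s<r}[\zeta_s]$, and so $[\zeta_r]\le K\tau$ for all $r\le n$.

We conclude with the inequality
\begin{equation}\label{gro}
\E\|Q\zeta\|_{\mathcal H}^2\le2[\zeta]^2 ,
\end{equation}
a form of the little Grothendieck theorem, whose short proof we recall. Let $(g(u))_{u\in\mathcal H}$ be a centred Gaussian process, independent of $\zeta$, with covariance $\ip{u}{u'}_{\mathcal H}$. Put $\sigma_k=\|Qe_k\|_{\mathcal H}\operatorname{sgn}g(Qe_k)$, so that $\|\sigma\|_{\ell^\infty}\le1$. Then $\E[\sigma_kg(u)]=c_*\ip{Qe_k}{u}_{\mathcal H}$, where $c_*\ge2^{-1/2}$ is the mean absolute value of a standard normal variable. For a fixed $z\in\ell^1$ and a unit vector $u$,
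\[
c_*\ip{Qz}{u}_{\mathcal H}=\E\big[\ip{\sigma}{z}g(u)\big]\le\big(\E\ip{\sigma}{z}^2\big)^{1/2}.
\]
Hence $\|Qz\|^2_{\mathcal H}\le2\,\E\ip{\sigma}{z}^2$. Integrating over the law of $\zeta$ and using Fubini's theorem gives \eqref{gro}.

Therefore $\E\|Q\zeta_r\|_{\mathcal H}\le K\tau$, and \eqref{rew} settles case (a).
\end{proof}

\subsection{Rates of linear growth}

We now assume (A3). The field $f$ need not be Lipschitz for the norm $m_1$, and we use instead an estimate whose constant involves the second moment of only one of the two paths.

\begin{lemma}\label{stab}
Let $Y=X(\cdot,y,\alpha)$ with $m_2(y)\le R_2$. Let $U:[0,T]\to S$ be a measurable path with constant $m_1$ and bounded $m_2$, such that
\[
U(t)=U(0)+\int_0^tf(U(s),\alpha(s))\,ds+P(t).
\]
For $1\le d\le\infty$ put $\theta_d(t)=\sum_{k\le d}k^2|P_k(t)|+\sum_{k>d}k^2Y_k(t)$. Then
\[
m_1(U(t)-Y(t))\le K\Big(m_1(U(0)-y)+\theta_d(t)+\int_0^t\theta_d(s)\,ds\Big),
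\]
where $K$ depends only on $A,R,T,R_2$.
\end{lemma}

\begin{proof}
Since $m_2(Y(t))\le K$, the case $d=\infty$ follows from the finite case by dominated convergence. So let $d<\infty$, and write $Y-U=z+\eta$, where
\[
(z_k,\eta_k)=(Y_k-U_k+P_k,\,-P_k)\quad(k\le d),\qquad(z_k,\eta_k)=(-U_k,\,Y_k)\quad(k>d).
\]
Then $m_2(\eta)=\theta_d$. The sum $\Phi=\sum_kkz_k^+$ involves only $k\le d$, and is absolutely continuous in time. Put $\omega=m_1(U(0)-y)$, so that $\Phi(0)\le\omega$. Both masses are constant, hence
\begin{equation}\label{mz}
m_1(z)=2\Phi-\sum_kkz_k\le2\Phi+\omega+\theta_d .
\end{equation}
Let $\phi_k=k$ if $z_k>0$, and $\phi_k=-k$ otherwise. Since $\sum_kkf_k=0$, for almost every $t$ we have
\[
2\dot\Phi=\ip{\phi}{f(Y,\alpha)-f(U,\alpha)}=\sum_\rho\big(q_\rho(Y,\alpha)-q_\rho(U,\alpha)\big)\ip{\phi}{\xi_\rho},
\]
and the series converges absolutely.

In $q_\rho(Y,\alpha)$ replace the rates $C_{ij}(Y,\alpha)$ and $F_{ij}(Y,\alpha)$ by their values at $U$. The error is at most
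\[
2A\,m_1(Y-U)\Big(\sum_{i,j}(i+j)^2Y_iY_j+\sum_ii^2Y_i\Big)\le K\big(m_1(z)+\theta_d\big).
\]

Consider next a merger with $i\ge j$; for $i<j$ exchange the roles of the indices. We have $0\le C_{ij}\le2Ai$ and
\[
Y_iY_j-U_iU_j=(z_i+\eta_i)U_j+Y_i(z_j+\eta_j).
\]
Since $\phi_kz_k=k|z_k|$ and $|\phi_k|=k$,
\[
\ip{\phi}{\xi_\rho}z_i\le2j|z_i|,\qquad\ip{\phi}{\xi_\rho}z_j\le2i|z_j|,\qquad|\ip{\phi}{\xi_\rho}|\le4i .
\]
So the mergers contribute at most
\[
K\sum_{i\ge j}\big(i|z_i|\,jU_j+i^2Y_i|z_j|+i^2|\eta_i|U_j+i^2Y_i|\eta_j|\big)\le K\big(m_1(z)+\theta_d\big).
\]
For a splitting, $\ip{\phi}{\xi_\rho}z_i\le0$ and $|\ip{\phi}{\xi_\rho}|\le2i$. So the splittings contribute at most $2A\theta_d$.

With \eqref{mz} we obtain $\dot\Phi\le K(\Phi+\omega+\theta_d)$. Gronwall's lemma and the bound $m_1(Y-U)\le2\Phi+\omega+2\theta_d$ finish the proof.
\end{proof}

\begin{proof}[Proof of Propositions \ref{noise} and \ref{step} in the case of Theorem \ref{unb}(b)]
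Let $P$ be as in \eqref{dec}. By \eqref{b2} and Lemma \ref{wp}, $m_{p-1}(\bar a)\le K$, and
\[
\E\,m_2(P(t))\le Kh+\sum_kk^2\sqrt{8h\bar a_k}\le Kh+\sqrt{8h\,m_{p-1}(\bar a)}\,\Big(\sum_kk^{5-p}\Big)^{1/2}\le K\sqrt h ,
\]
because $p>6$. Apply Lemma \ref{stab} to each realization, with $U=X^h$, $Y=X(\cdot,x_0,\bb)$ and $d=\infty$. It gives $\E\,m_1(X^h(t)-X(t,x_0,\bb))\le K\eps$, which proves Proposition \ref{noise}.

For Proposition \ref{step} we use the notation of Section \ref{disc}, with $\gamma=4$. The path $Y$ solves the equation driven by $\bb$ up to the perturbation
\[
P(t)=\int_0^t\big(f(Y(s),\alpha(s))-f(Y(s),\bb(s))\big)\,ds .
\]
By \eqref{k0}, $m_3(Y(t)-Y_r)\le K\tau$ on $[t_r,t_{r+1}]$. Hence \eqref{b3}, \eqref{k0} and \eqref{riem} give $m_2(P(t)+\Delta_r)\le K\tau$ on that interval. By \eqref{delta},
\[
\E\,m_2(\Delta_r)\le K\tau\sum_kk^{2}k^{-4}\le K\tau .
\]
Apply Lemma \ref{stab} with $Z$ as the exact solution, $Y$ as the perturbed path and $d=\infty$. We get $\E\,m_1(\zeta_r)\le K\tau$ for $r\le n$, and \eqref{rew} concludes the proof.
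\end{proof}

\begin{proof}[Proof of Theorem \ref{unb}(a)]
Let $y$ be obtained from $x_0$ by keeping finitely many coordinates. Below, $K$ may depend on $m_2(x_0)$ but not on $y$, while $K_y$ may depend on $y$.

Lemma \ref{stab} with $P=0$ gives $|v(x_0)-v(y)|\le Km_1(x_0-y)$. All moments of $y$ are finite, so the proof of Theorem \ref{unb}(b) gives $|v(y)-v^\tau(y)|\le K_y\tau$.

Now start the chain at $x(h)$, under any policy. By \eqref{b2} with $p=0$, we have $\|a\|\le K$ and $\|f^h-f\|\le Kh$ on all of $S$. So \eqref{dec} and \eqref{doob} give $\E|P_k(t)|\le K\sqrt h$ for each $k$. Apply Lemma \ref{stab} with $U=X^h$, $Y=X(\cdot,y,\bb)$ and a finite $d$. Since $m_3(Y(t))\le K_y$, we have $\E\,\theta_d(t)\le Kd^3\sqrt h+K_y/d$. Comparing $V^{h,\tau}(x(h))$ with $v^\tau(y)$ as in the proof of Theorem \ref{main}, we arrive at
\[
|V^{h,\tau}(x(h))-v(x_0)|\le K\big(m_1(x(h)-x_0)+m_1(x_0-y)+d^3\sqrt h\big)+K_y\Big(\frac1d+\tau\Big).
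\]
Let first $(h,\tau)\to(0,0)$, then $d\to\infty$, and finally $y\to x_0$.
\end{proof}

\end{document}
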